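# ACTIVE SET OPTIMIZATION FOR SPARSE LEARNING WITHOUT WARM STARTS: A SHARP ITERATION BOUND

Claude

*Autonomous unpublished manuscript*

The PICASSO algorithm of Zhao, Liu and Zhang keeps its iterates sparse by two devices: a *greedy rule* for updating the active set, and *warm starts* along a sequence of regularization parameters. We ask whether the second is needed once the first is in place. For sparse linear regression it is not. Started from zero at the target parameter, the greedy loop reaches a local optimum with $\bar s$ nonzero entries after at most $2\bar s/(1-\sqrt{1-\mu})$ updates, where $\mu$ is the restricted strong convexity constant. The bound involves neither the size of the signal nor an upper sparse eigenvalue. For the Lasso, its constant is the best possible for every $\mu\in(0,1)$. The statistical guarantees of the pathwise algorithm follow under weaker conditions on the design. The same analysis gives the exact worst case constant for orthogonal matching pursuit and for the Lawson–Hanson algorithm, and removes the logarithmic factors from the known bounds for fully corrective greedy selection.

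**1. Introduction.** In many regression problems the number of variables $d$ is far larger than the sample size $n$, and only a few variables matter. Consider the model $y=X\theta^*+\varepsilon$, where $\theta^*\in\mathbb R^d$ has $s^*\ge1$ nonzero entries and each column of $X\in\mathbb R^{n\times d}$ has norm $\sqrt n$. A standard estimator solves

$$\min_{\theta\in\mathbb R^d}\mathcal F_\lambda(\theta),\qquad \mathcal F_\lambda(\theta)=\mathcal L(\theta)+\sum_{j=1}^d r_\lambda(\theta_j),\qquad \mathcal L(\theta)=\frac1{2n}\|y-X\theta\|_2^2, \tag{1.1}$$

where $r_\lambda(a)=\int_0^{|a|}(\lambda-u/\gamma)_+\,du$. This is the MCP regularizer (Zhang, 2010) for $1<\gamma<\infty$, and the Lasso for $\gamma=\infty$.

Zhao, Liu and Zhang (2018) solve (1.1) by an algorithm with three loops, named PICASSO. The inner loop runs coordinate minimization on an active set. The middle loop deletes the coordinates that have become zero and inserts the inactive coordinate with the largest gradient magnitude. The outer loop lowers the regularization parameter geometrically from $\lambda_0=\|\nabla\mathcal L(0)\|_\infty$ to the target $\lambda$, and starts each stage from the previous solution.

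The outer loop is there to stop the middle loop from selecting too many coordinates. The analysis of the middle loop needs a starting value within $\mathcal O(\lambda^2s^*)$ of $\mathcal F_\lambda(\theta^*)$, and warm starts provide one. The resulting bound on the total number of active set updates has order

$$\log\frac{\lambda_0}{\lambda}\cdot\frac{\kappa^2s^*}{\mu}\cdot\log\frac{s^*\lambda^2}{\mu\delta^2}. \tag{1.2}$$

Here $\mu$ is the restricted strong convexity constant, $\kappa$ is a sparse condition number, and $\delta$ is the stopping tolerance. Continuation plays the same role for proximal gradient methods (Xiao and Zhang, 2013; Wang, Liu and Zhang, 2014).

We ask what happens when the outer loop is removed. Does the middle loop, started from zero at the target $\lambda$, still find the sparse local optimum, and how many updates can it take? The answer is governed by

$$C(\mu)=\frac{2}{1-\sqrt{1-\mu}},\qquad\text{which satisfies}\qquad \frac2\mu\le C(\mu)<\frac4\mu . \tag{1.3}$$

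With exact inner loops, the middle loop stops at an $\bar s$-sparse local optimum after at most $C(\mu)\bar s$ updates. Restricted strong convexity is needed only at an order larger than $C(\mu)\bar s$. We construct Lasso problems showing that no smaller constant is possible. With inexact inner loops, we obtain the bound $(4\bar s+1)/\mu$. Both logarithms in (1.2) disappear.

For $\lambda=0$ the middle loop is essentially orthogonal matching pursuit (OMP), and to our knowledge the result is new in that case too. The bound of Zhang (2011) for OMP contains the logarithm of a condition number. That of Shalev-Shwartz, Srebro and Zhang (2010) contains the logarithm of the inverse accuracy. Section 5 gives a detailed comparison.

Section 2 states the algorithm, and Section 3 gives its computational and statistical theory. Section 4 treats other losses and other greedy methods. Section 5 discusses earlier work. Section 6 proves the theorems, and the appendices prove the lemmas.

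**Notations:** We write $\operatorname{supp}(v)$ for the support of $v$, $\|v\|_0$ for its size, and $a_+=\max\{a,0\}$. For an index set $\mathcal A$, $\overline{\mathcal A}$ is its complement, and $v_{\mathcal A}$ equals $v$ on $\mathcal A$ and zero elsewhere. Let $G=X^\top X/n$ and $\mathcal S=\operatorname{supp}(\theta^*)$. The set $\partial\mathcal F_\lambda(\theta)$ consists of the vectors $\nabla\mathcal L(\theta)+\zeta$ with $\zeta_j=r_\lambda'(\theta_j)$ if $\theta_j\neq0$ and $|\zeta_j|\le\lambda$ otherwise. We call $\theta$ a KKT point if $0\in\partial\mathcal F_\lambda(\theta)$.

**2. The Middle Loop from a Cold Start.** Algorithm 1 is the middle loop of PICASSO with an empty initial active set. It uses neither warm starts nor the strong rule. Our tolerance $\delta\ge0$ corresponds to $\delta\lambda$ in Zhao, Liu and Zhang (2018).

---

**Algorithm 1:** *Greedy active set updating from zero.*

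**Initialize:** $\theta^{[0]}\leftarrow0$, $\mathcal A_0\leftarrow\emptyset$. **For** $t=0,1,2,\ldots$

1. Let $v_t=\max_{j\notin\mathcal A_t}(|\nabla_j\mathcal L(\theta^{[t]})|-\lambda)_+$, where an empty maximum is $0$. If $v_t\le\delta$, return $\theta^{[t]}$.
2. Let $k_t$ attain the maximum, and minimize $\mathcal F_\lambda$ over coordinate $k_t$.
3. From that point, run the inner loop on $\mathcal A_t\cup\{k_t\}$ to obtain $\theta^{[t+1]}$.
4. Set $\mathcal A_{t+1}\leftarrow\operatorname{supp}(\theta^{[t+1]})$.

---

Steps 2–4 form one *update*. The inner loop must not increase the objective. It stops when some subgradient has Euclidean norm at most $\delta$ on $\mathcal A_t\cup\{k_t\}$. The inner tolerance of PICASSO is chosen to give this accuracy; see (C.17) and (C.18) in Zhao, Liu and Zhang (2018). For $\delta=0$, the inner loop returns the exact minimizer on these coordinates.

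Our iteration bounds use three properties of the iterates.

(P1) $\operatorname{supp}(\theta^{[t]})\subseteq\mathcal A_t$ and $\mathcal A_{t+1}\subseteq\mathcal A_t\cup\{k_t\}$.

(P2) Some $\omega\in\partial\mathcal F_\lambda(\theta^{[t]})$ satisfies $\|\omega_{\mathcal A_t}\|_2\le\delta$ and $\|\omega_{\overline{\mathcal A}_t}\|_\infty\le v_t$.

(P3) $\mathcal F_\lambda(\theta^{[t]})-\mathcal F_\lambda(\theta^{[t+1]})\ge v_t^2/2$.

The first two hold by construction. For (P3), move coordinate $k_t$ a distance $v_t$ against its gradient, and use $G_{k_tk_t}=1$ and $r_\lambda(a)\le\lambda|a|$.

**3. Computational and Statistical Theory.**

3.1. *Computational Theory.* Let $\rho_-(m)$ and $\rho_+(m)$ be the minimum and maximum of $v^\top Gv$ over unit vectors with $\|v\|_0\le m$. The computational results hold for every $y$ and every $\lambda\ge0$, under one assumption.

**Assumption 3.1.** The integer $m\geq 1$ satisfies $\mu:=\rho_-(m)-1/\gamma>0$.

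Column normalization gives $\mu\le1$. Since $r_\lambda(a)+a^2/(2\gamma)$ is convex, we have

$$\mathcal F_\lambda(\theta')\ge\mathcal F_\lambda(\theta)+\omega^\top(\theta'-\theta)+\frac\mu2\|\theta'-\theta\|_2^2 \tag{3.1}$$

whenever $\omega\in\partial\mathcal F_\lambda(\theta)$ and $|\operatorname{supp}(\theta)\cup\operatorname{supp}(\theta')|\le m$. In particular, an inner problem on at most $m$ coordinates is strongly convex.

The first theorem bounds the time needed to overtake an arbitrary sparse vector.

**Theorem 3.2.** [Comparison] Suppose Assumption 3.1 holds, and let $\|\theta'\|_0=s\ge1$. If Algorithm 1 performs $T\le m-s$ updates and $\mathcal F_\lambda(\theta^{[T]})\ge\mathcal F_\lambda(\theta')$, then

$$T<\frac{4s+\mathbb 1_{\{\delta>0\}}}{\mu}.$$

The initial gap $\mathcal F_\lambda(0)-\mathcal F_\lambda(\theta')$ does not appear. Taking $\theta'=\theta^*$ shows that the greedy rule enters, in $\mathcal O(s^*/\mu)$ updates, the region that warm starts were designed to reach. Taking $\theta'$ to be a KKT point gives termination.

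**Corollary 3.3.** [Inexact Inner Loops] Suppose Assumption 3.1 holds, and $\bar\theta$ is a KKT point with $\bar s\ge1$ nonzero entries and $m>\bar s+(4\bar s+1)/\mu$. For every $\delta\ge0$, Algorithm 1 stops after fewer than $(4\bar s+1)/\mu$ updates. Its output satisfies $\|\widehat\theta-\bar\theta\|_2\le\delta\sqrt{\bar s+1}/\mu$.

Zhao, Liu and Zhang (2018) point out that the middle loop has a forward-backward behavior: the greedy rule inserts coordinates and the inner loop deletes them. The next theorem limits how much of the forward work can be undone.

**Theorem 3.4.** [Forward and Backward Steps] Suppose Assumption 3.1 holds and $\delta=0$. Suppose that the supports of any two of $\theta^{[0]},\ldots,\theta^{[T]}$ have a union of size at most $m$. Then

$$T\le C(\mu)\,\|\theta^{[T]}\|_0 .$$

A run whose iterates remain sparse must therefore be short. This leads to our main result.

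**Theorem 3.5.** [Main Theorem] Suppose Assumption 3.1 holds, and $\bar\theta$ is a KKT point with $\bar s$ nonzero entries and $m>C(\mu)\bar s$. Then Algorithm 1 with $\delta=0$ returns $\bar\theta$ after at most

$$C(\mu)\,\bar s=\frac{2\bar s}{1-\sqrt{1-\mu}}$$

updates.

The constant cannot be improved, even when the whole problem is strongly convex.

**Theorem 3.6.** [Lower Bound] Let $\rho\in(0,1)$, $\gamma\in(1/\rho,\infty]$ and $C'<C(\rho)$. There exist a square, column normalized design with $\rho_-(d)\ge\rho$ and a nonzero vector $\bar\theta\ge0$ with the following property. For every sufficiently small $\lambda\ge0$, there is a response $y$ for which $\bar\theta$ is the unique KKT point and Algorithm 1 with $\delta=0$ performs more than $C'\|\bar\theta\|_0$ updates, however ties are broken.

Thus the worst case number of updates per nonzero entry of a Lasso solution is exactly $C(\rho)$. For MCP it lies between $C(\rho)$ and $C(\rho-1/\gamma)$.

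3.2. *Statistical Theory.* We now let $\varepsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$, and write $\widehat\theta$ for the output of Algorithm 1 with $\delta=0$. The existence of a sparse KKT point is no longer assumed. Define $\kappa=\rho_+(m)/\mu$.

**Theorem 3.7** (Parameter Estimation). Suppose Assumption 3.1 holds with $m\ge24\kappa s^*$, and let $\lambda=8\sigma\sqrt{\log d/n}$. With probability at least $1-2/d$, Algorithm 1 stops after at most $13\,C(\mu)\kappa s^*$ updates at a KKT point satisfying

$$\|\widehat\theta_{\overline{\mathcal S}}\|_0\le12\kappa s^*,\qquad \|\widehat\theta-\theta^*\|_2\le\frac{\|\nabla_{\mathcal S}\mathcal L(\theta^*)\|_2+\lambda\sqrt{s_2^*}}{\mu},$$

where $s_2^*=|\{j:0<|\theta_j^*|<\gamma\lambda\}|$.

Since $\mathbb E\|\nabla_{\mathcal S}\mathcal L(\theta^*)\|_2^2=\sigma^2s^*/n$, the error is $\mathcal O_P(\sigma\sqrt{s^*/n}+\sigma\sqrt{s_2^*\log d/n})$ for fixed $\mu$. This is the rate of PICASSO. Assumption 3.5 of Zhao, Liu and Zhang (2018) requires $m\ge(968\kappa^2+200\kappa+1)s^*$, which implies our condition. Under their assumption, (3.1) shows that $\widehat\theta$ is their unique sparse local optimum.

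For strong signals, no upper sparse eigenvalue is needed.

**Theorem 3.8** (Support Recovery). Suppose Assumption 3.1 holds with $\gamma<\infty$ and $m>C(\mu)s^*$. Let $\lambda=a\sigma\sqrt{\log d/n}$ with $a>\sqrt2$, and suppose

$$\min_{j\in\mathcal S}|\theta_j^*|\ge\big(\gamma+\rho_-(s^*)^{-1/2}\big)\lambda .$$

With probability at least $1-2d^{1-a^2/2}$, Algorithm 1 returns the least squares estimator on $\mathcal S$ after at most $C(\mu)s^*$ updates, and $\operatorname{supp}(\widehat\theta)=\mathcal S$.

For example, if $\rho_-(7s^*)-1/\gamma\ge1/2$, the oracle estimator is found in fewer than $7s^*$ updates.

**4. Extension to General Loss Functions.** Let $\mathcal F(\theta)=f(\theta)+\sum_j\psi(\theta_j)$, where $f$ is differentiable and $\psi$ is either $\lambda|\cdot|$ or the convex indicator of $[0,\infty)$. The smooth concave part of MCP can be absorbed in $f$. We define $v_t$ as the largest distance from $-\nabla_jf(\theta^{[t]})$ to $\partial\psi(0)$ over $j\notin\mathcal A_t$.

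If $f(\theta+ae_j)\le f(\theta)+a\nabla_jf(\theta)+\nu a^2/2$ for all $\theta$, $a$ and $j$, then a proximal step on coordinate $k_t$ lowers $\mathcal F$ by at least $v_t^2/(2\nu)$. For the logistic loss we can take $\nu=1/4$.

**Theorem 4.1.** Let $0<\mu\le\nu$. Suppose $\mathcal F$ satisfies (3.1) for all pairs in the level set $\{\mathcal F\le\mathcal F(0)\}$ whose supports have a union of size at most $m$. Consider a method with the initialization and stopping rule of Algorithm 1 that satisfies (P1) and (P2) and lowers $\mathcal F$ by at least $v_t^2/(2\nu)$ in update $t$. Then Theorems 3.2, 3.4 and 3.5 hold with $\mu/\nu$ in place of $\mu$, provided that $\bar\theta$ in Theorem 3.5 lies in the level set.

Three classical methods are covered. Fully corrective greedy selection has $\lambda=0$ and never deletes a coordinate. OMP is its least squares case. The algorithm of Lawson and Hanson (1974) solves nonnegative least squares.

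**Corollary 4.2.** (I) Let $\psi=0$, and suppose $f$ satisfies the above smoothness and convexity conditions with $m\ge s+\lceil4\nu s/\mu\rceil$. Within $\lceil4\nu s/\mu\rceil$ steps, fully corrective greedy selection finds a point $\theta$ with

$$f(\theta)\le\inf_{\|\theta'\|_0\le s}f(\theta').$$

(II) Suppose $X$ is column normalized, $\rho_-(m)\ge1-\epsilon$ with $\epsilon\in(0,1)$, and $m>2s/(1-\sqrt\epsilon)$. Then OMP recovers every $s$-sparse $\theta^*$ from $X\theta^*$ in at most

$$\frac{2s}{1-\sqrt\epsilon}$$

steps. The same bound holds for the number of main iterations of the Lawson–Hanson algorithm, whenever its problem has an $s$-sparse solution. For both methods and every $\epsilon$, the constant $2/(1-\sqrt\epsilon)$ is the best possible.

**5. Discussions and Future Work.** The closest result is that of Zhang (2011). It shows that OMP recovers an $s$-sparse vector in $\mathcal O\big((s/\rho_-)\log(2\rho_+/\rho_-)\big)$ steps. Its proof compares the iterate with the large entries of the target, one scale at a time, and this idea motivated Theorem 3.2. Somani et al. (2018) give lower bounds for OMP that match the upper bounds up to logarithmic factors. Corollary 4.2 removes the logarithm and the upper eigenvalue, and determines the constant.

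The constants also improve under the restricted isometry property. With isometry constant $1/3$, Zhang (2011) uses $30s$ steps. With constant $1/6$, Foucart and Rauhut (2013) use $12s$ steps. Theorem 4.1 gives $6.83s$ and $4.30s$ respectively, without column normalization. Wang and Shim (2016) obtain $\lceil2.8s\rceil$ steps for a sufficiently small isometry constant, while our bound tends to $2s$.

For comparison with an arbitrary $s$-sparse vector, the bounds of Natarajan (1995) and Shalev-Shwartz, Srebro and Zhang (2010) for greedy methods grow with the logarithm of the inverse accuracy. Axiotis and Sviridenko (2021) avoid this factor by designing a new hard thresholding algorithm. Corollary 4.2 shows that fully corrective greedy selection avoids it as well. Our one-step inequality (6.1) is the composite form of the one used by Shalev-Shwartz, Srebro and Zhang. The gain comes from keeping its quadratic term separate for each coordinate. The sharp constant comes from comparing each iterate with all later iterates.

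Active set methods that insert the most violating coordinate have long been known to terminate finitely on convex problems (Lawson and Hanson, 1974; Osborne, Presnell and Turlach, 2000). We know of no earlier bound for them that is linear in the sparsity of the solution and independent of the response. On the statistical side, Zhang (2010) proves selection consistency of MCP at the universal penalty level, and Feng and Zhang (2019) remove the upper sparse eigenvalue condition for concave penalties. The contribution of Theorem 3.8 is to compute the oracle estimator from a cold start in an explicit number of updates.

Our bounds count updates, each of which needs one full gradient. They do not count inner sweeps, and warm starts remain useful when the whole path is wanted. Three questions remain open: (I) the exact constant for finite $\gamma$; (II) the exact constant when $\rho_+$ is also constrained; (III) cold starts when restricted convexity holds only in a small ball around $\theta^*$, rather than on the initial level set.

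**6. Proof of Main Results.** We drop the subscript of $\mathcal F_\lambda$. Suppose the supports of $\theta^{[t]}$ and $\theta'$ have a union of size at most $m$. Then (3.1), (P1) and (P2) give

$$\mathcal F(\theta^{[t]})-\mathcal F(\theta')\le v_t\sum_{j\notin\mathcal A_t}|\theta'_j|+\delta\,\|(\theta'-\theta^{[t]})_{\mathcal A_t}\|_2-\frac\mu2\|\theta'-\theta^{[t]}\|_2^2. \tag{6.1}$$

6.1. *Proof of Theorem 3.2 and Corollary 3.3.*

PROOF. Let $E_t=\mathcal F(\theta^{[t]})-\mathcal F(\theta')$, so that $E_0>\cdots>E_T\ge0$. Define

$$\Phi(v)=\sum_j|\theta_j'|\Big(v-\frac\mu2|\theta_j'|\Big)_+ .$$

We split the squared norm in (6.1) between $\mathcal A_t$ and its complement, and use $\delta x-\mu x^2/2\le\delta^2/(2\mu)$. This gives $E_t\le\delta^2/(2\mu)+\Phi(v_t)$.

For $E>0$, let $V(E)=\inf\{v\ge\delta:\delta^2/(2\mu)+\Phi(v)\ge E\}$. This function is positive, finite and nondecreasing, and $v_t\ge V(E_t)$ for $t<T$. By (P3),

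$$1\le\frac{2(E_t-E_{t+1})}{v_t^2}\le2\int_{E_{t+1}}^{E_t}\frac{dE}{V(E)^2}.$$

Summing over $t$ gives $T<2\int_0^\infty V(E)^{-2}dE$.

The range $0<E\le\delta^2/(2\mu)$ contributes $1/\mu$ if $\delta>0$, and is empty otherwise. On the remaining range, $V(E)\ge\Phi^{-1}(E-\delta^2/(2\mu))$. Its contribution is therefore at most

$$2\int_0^\infty\frac{\Phi'(v)}{v^2}\,dv=2\sum_{j:\,\theta_j'\ne0}|\theta_j'|\int_{\mu|\theta_j'|/2}^\infty\frac{dv}{v^2}=\frac{4s}\mu .$$

This proves the theorem.

For the corollary, (3.1) at $\bar\theta$ gives $\mathcal F(\theta^{[T]})\ge\mathcal F(\bar\theta)$ for every $T\le m-\bar s$ that is reached. Each such $T$ satisfies $T<(4\bar s+1)/\mu<m-\bar s$, so the algorithm stops within the stated time.

Let $\omega$ be the subgradient in (P2) at the output. Adding (3.1) at $\widehat\theta$ and at $\bar\theta$ gives $\mu\|\widehat\theta-\bar\theta\|_2^2\le\omega^\top(\widehat\theta-\bar\theta)$. On the support of $\widehat\theta-\bar\theta$, the vector $\omega$ has norm at most $\delta\sqrt{\bar s+1}$. The error bound follows. □

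6.2. *Proof of Theorem 3.4.*

PROOF. We may assume $\mu<1$, because (3.1) remains true when $\mu$ is decreased and $C$ is continuous. Set

$$\vartheta=\sqrt{1-\mu},\qquad a=\frac1\vartheta-1,\qquad w(u,v)=a(a+2)\,u^{a-1}v^{-a-3}.$$

The weight $w$ satisfies

$$\int_x^\infty\!\!\int_0^xw(u,v)\,du\,dv=x^{-2}\qquad\text{for all }x>0. \tag{6.2}$$

We need an inequality for the history of a single coordinate, which is proved in Appendix A.

**Lemma 6.1.** Let $g\ge0$ be a step function on $(0,\infty)$ with finitely many pieces. Suppose $g$ vanishes on a set $Z$ whose complement is a union of $\ell$ bounded intervals. Then

$$J(g,Z):=\iint_{0<u<v}w(u,v)\Big[v\,g(u)\mathbb 1_{\{v\in Z\}}-\frac12\big(g(u)-g(v)\big)^2\Big]du\,dv$$

satisfies $2J(g,Z)\le(1-\vartheta)^2\ell+4\vartheta\,\mathbb 1_{\{g(0+)>0\}}$.

[Change of Clock] For $t<T$, let $\underline v_t=\min_{i\le t}v_i>0$. For $v>0$, let $t(v)=|\{t<T:\underline v_t>v\}|$, and write $\theta(v)=\theta^{[t(v)]}$. If $t(v)<T$, then $v_{t(v)}\le v$. Moreover, $t(v)=T$ for small $v$ and $t(v)=0$ for large $v$. Define

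$$g_j(v)=\mu|\theta_j(v)|,\qquad Z_j=\{v:j\notin\mathcal A_{t(v)}\}.$$

For $u<v$, the updates that lead from $\theta(v)$ to $\theta(u)$ are those with $u<\underline v_t\le v$. By (P3) and (6.1),

$$\frac12\sum_{t:\,u<\underline v_t\le v}\underline v_t^2\le\mathcal F(\theta(v))-\mathcal F(\theta(u))\le\frac1\mu\sum_j\Big[v\,g_j(u)\mathbb 1_{\{v\in Z_j\}}-\frac12\big(g_j(u)-g_j(v)\big)^2\Big].$$

If $t(v)=T$, all three expressions vanish, so the display holds in that case too.

[Counting] We integrate against $w$. By (6.2), each update contributes exactly $1/2$ on the left. Hence $\mu T\le\sum_j2J(g_j,Z_j)$.

Let $\ell_j$ be the number of connected components of the complement of $Z_j$. By (P1), each component needs its own insertion of coordinate $j$, so $\sum_j\ell_j\le T$. Lemma 6.1 now gives

$$(1-\vartheta^2)\,T\le(1-\vartheta)^2\,T+4\vartheta\,\|\theta^{[T]}\|_0 .$$

This is equivalent to $T\le2\|\theta^{[T]}\|_0/(1-\vartheta)$. □

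6.3. *Proof of Theorem 3.5.*

PROOF. Let $\mathcal B_t=\operatorname{supp}(\bar\theta)\cup\{k_0,\ldots,k_{t-1}\}$. We claim that if $t$ updates have been performed and $|\mathcal B_t|\le m$, then

$$\max\{t,|\mathcal B_t|\}\le C(\mu)\bar s. \tag{6.3}$$

Restrict the problem to the coordinates in $\mathcal B_t$. The first $t$ updates satisfy (P1)–(P3) for the restricted problem. Continue them by exact greedy updates within $\mathcal B_t$.

By (3.1) and (P2), an iterate is determined by its active set. The objective decreases strictly, so no active set recurs. The continued run therefore stops, at some time $T\ge t$, at a KKT point of the restricted problem. By (3.1), this point is $\bar\theta$.

Theorem 3.4 gives $T\le C(\mu)\bar s$. Every element of $\mathcal B_t$ has been inserted by time $T$, so $|\mathcal B_t|\le T$. This proves (6.3).

We have $|\mathcal B_0|=\bar s\le m$, and (6.3) implies $|\mathcal B_{t+1}|\le|\mathcal B_t|+1\le m$. By induction, (6.3) holds throughout the original run. That run thus stops after at most $C(\mu)\bar s$ updates at a KKT point, which equals $\bar\theta$ by (3.1). □

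6.4. *Proof of Theorem 3.6.*

PROOF. We build a signal that decays geometrically across many cells of coordinates. Only a fraction $p$ of a typical cell belongs to the support, but the greedy rule selects the whole cell before it moves on.

The smaller root of $4p(1-p)=\rho$ is $1/C(\rho)$. We can therefore fix a rational $p\in(0,1/2)$ with $4p(1-p)>\rho$ and $1/p>C'$.

[Construction] Split $d=n=KN$ coordinates into $K$ cells of size $N$, where $pN$ is an integer. In each cell, call the first $pN$ coordinates *regular* and the others *decoys*. Let $\mathbf 1_{\rm r},\mathbf 1_{\rm d}\in\mathbb R^N$ be their indicator vectors, and let $\mathbf 1=\mathbf 1_{\rm r}+\mathbf 1_{\rm d}$. Let $\phi$ be a unit vector in their span that is orthogonal to $\mathbf 1$. For $\Lambda>1$, put $D=I+(\Lambda-1)\phi\phi^\top$.

For $b=(b_1,\ldots,b_K)\in(\mathbb R^N)^K$, let $\bar b_k$ be the mean of the entries of $b_k$, with $\bar b_k=0$ for $k>K$. Given $q\in(0,1)$, define an invertible, block upper triangular map $U$ by

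$$(Ub)_k=D^{-1}b_k+\frac{a_k\bar b_{k+1}}p\,\mathbf 1_{\rm r}-\frac{a_k\bar b_{k+1}+(1-q)\sum_{i\ge1}q^i\,\bar b_{k+i}}{1-p}\,\mathbf 1_{\rm d}. \tag{6.4}$$

For an integer $1\le K_0<K$, the coefficients $a_k$ are given by

$$qa_k=1-p-(1-q)\sum_{i=1}^{K-k}q^{2i}\quad(k\le K-K_0),\qquad a_k=\frac12-p\quad(k>K-K_0). \tag{6.5}$$

They are positive, since $(1-q)\sum_{i\ge1}q^{2i}=q^2/(1+q)<1/2$.

Let $W=U^{-1}$ and $c=(q\mathbf 1,q^2\mathbf 1,\ldots,q^K\mathbf 1)$. Define the columns of the design and the target by

$$X_{*j}=\frac{\sqrt n\,We_j}{\|We_j\|_2},\qquad\bar\theta_j=\|We_j\|_2\,(Uc)_j .$$

Then $X\bar\theta=\sqrt n\,c$. By (6.4) and (6.5), $\bar\theta$ is nonnegative and vanishes on the decoys of the first $K-K_0$ cells. Thus $\|\bar\theta\|_0\le(pK+K_0)N$.

The next two lemmas are proved in Appendix B.

**Lemma 6.2.** One can choose $q$, $K_0$ and $\Lambda$ such that, for every $K>K_0$ and all sufficiently large $N$, we have $\rho_-(d)\ge\rho$.

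**Lemma 6.3.** Fix $q$, $K_0$, $\Lambda$ and $K$, and let $y=\sqrt n\,c$. For all sufficiently large $N$, there is a family $\mathfrak A$ of subsets of the first $K-K_0$ cells, with $\emptyset\in\mathfrak A$, such that each $\mathcal A\in\mathfrak A$ has the following properties.

(i) The least squares fit $\theta^{\mathcal A}$ on $\mathcal A$ is strictly positive on $\mathcal A$.

(ii) If $|\mathcal A|<(K-K_0)N$, then $\max_{j\notin\mathcal A}|\nabla_j\mathcal L(\theta^{\mathcal A})|>0$, and $\mathcal A\cup\{j\}\in\mathfrak A$ for every maximizer $j$.

[Number of Updates] Choose the parameters as in Lemma 6.2. Then choose $K$ with $(K-K_0)/(pK+K_0)>C'$, and finally take $N$ large. For $\lambda=0$, Lemma 6.3 shows that the algorithm performs at least $(K-K_0)N>C'\|\bar\theta\|_0$ updates.

For $\lambda>0$, let $\zeta_j=r'_\lambda(\bar\theta_j)$ on the support of $\bar\theta$ and $\zeta_j=0$ elsewhere. Take $y=\sqrt n\,c+n(X^\top)^{-1}\zeta$. Then $\bar\theta$ is a KKT point, and it is unique because $\gamma>1/\rho$.

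All subgradients of $r_\lambda$ are bounded by $\lambda$. Hence the minimizer of $\mathcal F_\lambda$ on each $\mathcal A\in\mathfrak A$ tends to $\theta^{\mathcal A}$ as $\lambda\to0$, and the gradients converge as well. The family $\mathfrak A$ is finite. For small $\lambda$, it follows that no coordinate is deleted, the algorithm does not stop early, and each greedy choice is one of the maximizers in (ii). The same count applies. □

6.5. *Proof of Theorem 3.7.*

PROOF. A union bound gives $\|\nabla\mathcal L(\theta^*)\|_\infty\le\lambda/4$ with probability at least $1-2/d$. We work on this event. The following lemma uses a standard counting argument (see, e.g., Zhang, 2010; Xiao and Zhang, 2013). Its proof is in Appendix C.

**Lemma 6.4.** Suppose $|\operatorname{supp}(\theta)\cup\mathcal S|\le m$, $\mathcal F(\theta)\le\mathcal F(\theta^*)$, and some element of $\partial\mathcal F(\theta)$ vanishes on $\operatorname{supp}(\theta)$. Then $\|\theta_{\overline{\mathcal S}}\|_0\le100\kappa s^*/9$.

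[Solution Sparsity] Let $T_0=\lceil4s^*/\mu\rceil$. Since $\kappa\ge1/\mu\ge1$, we have $T_0\le5\kappa s^*$. The iterates up to time $T_0$ have at most $T_0$ nonzero entries. By Theorem 3.2, every iterate from time $T_0$ on has objective value below $\mathcal F(\theta^*)$.

An update adds at most one coordinate, and $s^*+100\kappa s^*/9+1\le m$. By Lemma 6.4 and induction, $\|\theta^{[t]}_{\overline{\mathcal S}}\|_0\le100\kappa s^*/9$ for all $t$.

[Number of Updates] The supports of any two iterates have a union of size at most $s^*+200\kappa s^*/9\le m$. Theorem 3.4 gives $t\le C(\mu)\|\theta^{[t]}\|_0\le13C(\mu)\kappa s^*$. The algorithm therefore stops within this time at a KKT point.

[Estimation Error] Some $\omega^*\in\partial\mathcal F(\theta^*)$ vanishes on $\overline{\mathcal S}$. It satisfies $\|\omega^*\|_2\le\|\nabla_{\mathcal S}\mathcal L(\theta^*)\|_2+\lambda\sqrt{s_2^*}$. Adding (3.1) at $\theta^*$ and at $\widehat\theta$ gives $\mu\|\widehat\theta-\theta^*\|_2\le\|\omega^*\|_2$. □

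6.6. *Proof of Theorem 3.8.*

PROOF. Let $\widehat\theta^{\rm o}$ be the least squares estimator on $\mathcal S$. For $j\notin\mathcal S$, $\nabla_j\mathcal L(\widehat\theta^{\rm o})$ is centered Gaussian with variance at most $\sigma^2/n$. For $j\in\mathcal S$, the same is true of $\rho_-(s^*)^{1/2}(\widehat\theta^{\rm o}_j-\theta_j^*)$.

With probability at least $1-2d^{1-a^2/2}$, all $d$ of these variables are at most $\lambda$ in absolute value. Then $|\widehat\theta^{\rm o}_j|\ge\gamma\lambda$ on $\mathcal S$, so $\widehat\theta^{\rm o}$ is a KKT point with support $\mathcal S$. Theorem 3.5 completes the proof. □

6.7. *Proof of Theorem 4.1 and Corollary 4.2.*

PROOF. Dividing $\mathcal F$ by $\nu$ replaces $(v_t,\delta,\mu)$ by $(v_t,\delta,\mu)/\nu$, and turns the descent condition into (P3). The proofs of Theorems 3.2, 3.4 and 3.5 use only (P1)–(P3) and (3.1), at points of the level set. The minimizers used in Section 6.3 exist, because (3.1) at $\theta=0$ shows that the level set is compact on any $m$ coordinates. This proves the theorem.

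For (I), it suffices to consider $\theta'\neq0$ in the level set. If the method performs $\lceil4\nu s/\mu\rceil$ steps, we apply Theorem 3.2. If it stops earlier, its gradient vanishes and (3.1) applies. The bound for OMP in (II) is Theorem 3.5 with $\bar\theta=\theta^*$.

For the Lawson–Hanson algorithm, only (P3) needs proof. After inserting $k$, its inner loop moves toward the unconstrained least squares fit on the current set $\mathcal A$. It deletes the coordinates that reach zero, and repeats until that fit is reached.

At the start of each move, the gradient on $\mathcal A$ equals $-he_k$ for some $h>0$, with $h=v_t$ initially. Indeed, the move is a positive multiple of $G_{\mathcal A\mathcal A}^{-1}e_k$. It increases coordinate $k$, and it changes the gradient on $\mathcal A$ to $-h'e_k$ with $0\le h'<h$. The objective falls by

$$\tfrac12(h^2-h'^2)\,(G_{\mathcal A\mathcal A}^{-1})_{kk}\ge\tfrac12(h^2-h'^2).$$

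These lower bounds sum to $v_t^2/2$, which is (P3).

Finally, take the example of Section 6.4 with $\lambda=0$. Its solution is nonnegative. By Lemma 6.3, both methods insert all coordinates of the first $K-K_0$ cells, so the constant is the best possible. □

## APPENDIX A: PROOF OF LEMMA 6.1

[Reduction to One Variable] Define the running mean and variance

$$\bar g(v)=av^{-a}\int_0^vu^{a-1}g(u)\,du,\qquad\Sigma(v)=av^{-a}\int_0^vu^{a-1}\big(g(u)-\bar g(v)\big)^2du.$$

Integrating over $u$ first gives

$$J=(a+2)\int_0^\infty v^{-3}\Big[v\bar g\,\mathbb 1_Z-\frac12(g-\bar g)^2-\frac12\Sigma\Big]dv.$$

The integrand vanishes near $0$ and is $\mathcal O(v^{-2})$ at infinity.

Away from the jumps of $g$, we have $v\bar g'=a(g-\bar g)$ and $v\Sigma'=a[(g-\bar g)^2-\Sigma]$. Therefore

$$(v^{-2}\Sigma)'=v^{-3}\big[a(g-\bar g)^2-(a+2)\Sigma\big].$$

The left side integrates to zero, since $\Sigma$ is continuous, bounded and zero near $0$. Eliminating $\Sigma$, we obtain

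$$J=\int_0^\infty v^{-3}\big[(a+2)v\bar g\,\mathbb 1_Z-(a+1)(g-\bar g)^2\big]dv.$$

Put $v=e^\tau$ and $\xi(\tau)=\bar g(v)/v\ge0$. Then $\dot\xi+\xi=a(g-\bar g)/v$, and $J=\int_{\mathbb R}I\,d\tau$ with

$$I=(a+2)\,\xi\,\mathbb 1_Z-\frac{a+1}{a^2}(\dot\xi+\xi)^2 .$$

[Potential Function] Let

$$B=\frac{4(a+1)}{a^2}=\frac{4\vartheta}{(1-\vartheta)^2},\qquad\pi(x)=\min\{Bx,(1+\vartheta-x)_+\},\qquad\chi(x)=\big(1+\vartheta-(1+B)x\big)_+ .$$

For $x\ge0$, we have $\pi(x)+\chi(x)=(1+\vartheta-x)_+$. Since $1+B=(1+\vartheta)^2/(1-\vartheta)^2$,

$$\int_0^\infty\chi=\frac{(1-\vartheta)^2}2,\qquad\int_0^\infty\pi=\frac{(1+\vartheta)^2-(1-\vartheta)^2}2=2\vartheta .$$

Outside $Z$, the inequality $(\dot\xi+\xi)^2\ge4\xi(\dot\xi)_+$ gives

$$I\le-B\xi(\dot\xi)_+\le-\pi(\xi)\dot\xi .$$

On $Z$, we have $g=0$, and so $\dot\xi=-(a+1)\xi\le0$. Using $(a+2)/(a+1)=1+\vartheta$, we obtain

$$I=(a+2)\xi-(a+1)\xi^2=-(1+\vartheta-\xi)\dot\xi\le-\pi(\xi)\dot\xi+\chi(\xi)|\dot\xi|.$$

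We have $\xi(+\infty)=0$. Also, $\xi(-\infty)=\infty$ if $g(0+)>0$, and $\xi(-\infty)=0$ otherwise. Hence $-\int_{\mathbb R}\pi(\xi)\dot\xi\,d\tau=2\vartheta\,\mathbb 1_{\{g(0+)>0\}}$.

On each component of $Z$ the function $\xi$ is monotone, so $\chi(\xi)|\dot\xi|$ integrates to at most $(1-\vartheta)^2/2$. A component adjacent to $v=0$ has $\xi\equiv0$ and contributes nothing. There are at most $\ell$ other components. Adding these contributions proves the lemma. □

## APPENDIX B: LEMMAS FOR THE LOWER BOUND

Let $\mathcal M$ be the space of vectors that are constant on the regular coordinates and on the decoys of each cell. Let $\Pi$ be the orthogonal projection onto $\mathcal M$. By (6.4), $U$ is the identity on $\mathcal M^\perp$. It acts on $\mathcal M$ by a $2K\times2K$ matrix that does not depend on $N$. The same is true of $W$. Consequently,

$$\|W\|_2=\mathcal O(1),\qquad\|\Pi e_j\|_2=\mathcal O(N^{-1/2}),\qquad\|We_j\|_2^2=1+\mathcal O(N^{-1}). \tag{B.1}$$

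In this appendix, implied constants depend only on $p$, $q$, $K_0$, $K$ and $\Lambda$.

**B.1. Proof of Lemma 6.2.** Let $a=1/2-p$. First suppose that $a_k=a$ for all $k$, and that $b$ is constant on each cell. The regular and decoy values of $Ub$ are then truncated convolutions of $(\bar b_k)$, with multipliers

$$1+\frac{az}p\qquad\text{and}\qquad1-\frac{z(a+qh)}{1-p},\qquad\text{where }h=\frac{1-q}{1-qz},\quad|z|=1 .$$

By Parseval's identity, $\|Ub\|_2^2/\|b\|_2^2$ is at most the supremum over $|z|=1$ of

$$p\Big|1+\frac{az}p\Big|^2+(1-p)\Big|1-\frac{z(a+qh)}{1-p}\Big|^2=1+\frac{a^2}p-2\operatorname{Re}(qzh)+\frac{|a+qh|^2}{1-p}.$$

We have $qzh=h-(1-q)$. We also have $|h|^2\le\operatorname{Re}h$, because $\operatorname{Re}(1/h)\ge1$. Hence

$$|a+qh|^2\le a^2+(2a+1)\operatorname{Re}h=a^2+2(1-p)\operatorname{Re}h.$$

The supremum is therefore at most

$$1+\frac{a^2}{p(1-p)}+2(1-q)=\frac1{4p(1-p)}+2(1-q).$$

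Restoring the actual $a_k$ changes the norm by at most $\max_k|a_k-a|/\sqrt{p(1-p)}$. The rest of $\mathcal M$ is spanned by the copies of $\phi$, on which $U$ acts as multiplication by $1/\Lambda$. Since $4p(1-p)\le1$, the following bound also covers $\mathcal M^\perp$:

$$\|U\|_2\le\Big(\frac1{4p(1-p)}+2(1-q)\Big)^{1/2}+\frac{\max_k|a_k-a|}{\sqrt{p(1-p)}}+\frac1\Lambda .$$

By (6.5), $\max_k|a_k-a|\to0$ as $q\to1$ and $q^{K_0}\to0$, uniformly in $K$. We can therefore make the right side smaller than $\rho^{-1/2}$. By (B.1), $\rho_-(d)\ge\|U\|_2^{-2}(1-\mathcal O(N^{-1}))\ge\rho$ for large $N$. □

**B.2. Proof of Lemma 6.3.** Consider a set $\mathcal A$ made of cells $1,\ldots,k-1$ and a subset $A$ of cell $k$, where $k\le K-K_0$. Let $\bar A$ be the complement of $A$ in that cell, and put $\beta=\sum_{j\in\bar A}\phi_j$. Let $\mathfrak A$ consist of the sets of this form with $|\beta|\le H/\sqrt N$. The constant $H$ is chosen below, and $N$ is taken large afterwards. Note that $\beta=0$ when $A$ is empty or is the whole cell, and that $|\phi_j|\asymp N^{-1/2}$.

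[Residual] Define

$$\eta=\frac\beta{\|\phi_A\|_2^2+(\Lambda^2-1)^{-1}},\qquad\Delta=\mathbf 1_{\bar A}-\eta\,\phi_A .$$

Then $\eta$ has the sign of $\beta$, and $|\eta|\asymp|\beta|$. Moreover, $(\Lambda^2-1)\phi^\top\Delta=\eta$. Thus $D^2\Delta=\mathbf 1_{\bar A}+\eta\phi_{\bar A}$, which vanishes on $A$.

The matrix $W$ is block upper triangular with diagonal blocks $D$, and $D\mathbf 1=\mathbf 1$. Its columns in the first $k-1$ cells span all vectors supported on those cells. The residual of $c$ after projection onto the columns in $\mathcal A$ is therefore

$$R=(0,\ldots,0,\;q^kD\Delta,\;q^{k+1}\mathbf 1,\ldots,q^K\mathbf 1),$$

and $\nabla_j\mathcal L(\theta^{\mathcal A})=-R^\top We_j/\|We_j\|_2$.

[Positivity] Up to the positive column scalings, $\theta^{\mathcal A}$ equals $Ub$ with $b=c-R$. Its entries on $A$ are $q^k(1+\eta\phi_j)$. These are positive, since $\eta\phi_j=\mathcal O(H/N)$.

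The cell means of $b$ satisfy $\bar b_l=q^l$ for $l<k$, $0\le\bar b_k\le q^k+\mathcal O(H/N)$, and $\bar b_l=0$ for $l>k$. By (6.4), the regular entries in a cell $i<k$ are at least $q^i$. By (6.4) and (6.5), the decoy entries in that cell equal

$$\frac{a_i(q^{i+1}-\bar b_{i+1})+(1-q)\sum_{l=i+1}^Kq^{l-i}(q^l-\bar b_l)}{1-p}\ \ge\ (1-q)q^{2K}-\mathcal O(H/N)>0,$$

where we used $k<K$. This proves (i).

[Gradients] Let $\bar A\ne\emptyset$. For $j\in\bar A$, (B.1) gives

$$|\nabla_j\mathcal L(\theta^{\mathcal A})|=q^k(1+\eta\phi_j)+\mathcal O(N^{-1}). \tag{B.2}$$

Now let $j$ belong to a cell $l>k$. Write $c^{(k)}$ for $c$ with its first $k-1$ cells set to zero, and let $\alpha=|\bar A|/N$. The projection of $\mathbf 1_{\bar A}$ onto the span of $\mathbf 1$ and $\phi$ is $\alpha\mathbf 1+\beta\phi$. Also, $\|D\Delta-\mathbf 1_{\bar A}\|_2=\mathcal O(|\eta|)$. Hence

$$\big\|\Pi R-\alpha c^{(k)}-(1-\alpha)c^{(k+1)}\big\|_2=\mathcal O(HN^{-1/2}).$$

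The vector $R-\Pi R$ lies in $\mathcal M^\perp$ and is supported on cell $k$, so it is orthogonal to $We_j$. The error vector in the last display lies in $\mathcal M$, and $\|\Pi We_j\|_2=\mathcal O(N^{-1/2})$. It follows that

$$R^\top We_j=\big(\alpha c^{(k)}+(1-\alpha)c^{(k+1)}\big)^\top We_j+\mathcal O(H/N).$$

By (6.4), the cell means of $Ub$ are obtained from those of $b$ by an upper triangular Toeplitz matrix $P$. Its symbol is $(1-\bar qz)/(1-qz)$, where $\bar q=q(2-q)\in(q,1)$. The entries of $We_j$ in cell $i$ therefore sum to $(P^{-1})_{il}$, and

$$(c^{(k)})^\top We_j=\sum_{i=k}^lq^i(P^{-1})_{il}=q^k\,\bar q^{\,l-k}.$$

The same formula holds with $k+1$ in place of $k$. We conclude that

$$|\nabla_j\mathcal L(\theta^{\mathcal A})|\le\bar q\,q^k+\mathcal O\big((1+H)/N\big).$$

Comparing this with (B.2), we see that for large $N$ the largest gradient magnitude is positive and is attained only in $\bar A$.

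[Balance] Inserting $j\in\bar A$ replaces $\beta$ by $\beta-\phi_j$. If $\beta\ne0$, some $j\in\bar A$ has $\phi_j$ of the same sign as $\beta$.

By (B.2), there is a constant $H_0$, independent of $H$ and $N$, such that $\phi_j$ has this sign for every maximizer $j$ whenever $|\beta|\ge H_0/\sqrt N$. In that case, $|\beta-\phi_j|\le\max\{|\beta|,\|\phi\|_\infty\}$. Otherwise, $|\beta-\phi_j|\le H_0/\sqrt N+\|\phi\|_\infty$.

Thus (ii) holds with $H=H_0+\sqrt N\|\phi\|_\infty$, which does not depend on $N$. □

## APPENDIX C: PROOF OF LEMMA 6.4

Let $\Delta=\theta-\theta^*$ and $\widetilde G=G-I/\gamma$. Put $Q=\Delta^\top\widetilde G\Delta\ge\mu\|\Delta\|_2^2$. The function $r_\lambda$ is $\lambda$-Lipschitz, and $r_\lambda(a)\ge\lambda|a|-a^2/(2\gamma)$. Together with $\|\nabla\mathcal L(\theta^*)\|_\infty\le\lambda/4$, these facts give

$$0\ge\mathcal F(\theta)-\mathcal F(\theta^*)\ge\frac Q2-\frac{5\lambda}4\|\Delta_{\mathcal S}\|_1\ge\frac Q2-\frac{5\lambda}4\sqrt{\frac{s^*Q}\mu}.$$

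Thus $Q\le25\lambda^2s^*/(4\mu)$.

Let $\mathcal B=\operatorname{supp}(\theta)\setminus\mathcal S$. Define $u_j=-\operatorname{sign}(\theta_j)$ on $\mathcal B$, and $u_j=0$ elsewhere. For $j\in\mathcal B$, stationarity gives

$$u_j(\widetilde G\Delta)_j\ge\Big(\lambda-\frac{|\theta_j|}\gamma\Big)_++\frac{|\theta_j|}\gamma-\frac\lambda4\ge\frac{3\lambda}4 .$$

The matrix $\widetilde G$ is positive definite on the coordinates $\mathcal B\cup\mathcal S$. By the Cauchy–Schwarz inequality,

$$\frac{3\lambda}4|\mathcal B|\le u^\top\widetilde G\Delta\le\sqrt{\rho_+(m)\,|\mathcal B|\,Q}.$$

Hence $|\mathcal B|\le100\kappa s^*/9$. □
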